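# On Inertia and Strong Stability in Optimization with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider nonlinear programs with twice continuously differentiable data and finitely many equality, inequality, and complementarity constraints. We characterize the C-stationary points that are strongly stable in the sense of M. Kojima, without assuming any constraint qualification. The criterion is finite and uses only first and second derivatives at the point. Under a condition of Mangasarian-Fromovitz type, strong stability forces an index, computed from the inertia of certain bordered Hessians, to be constant. Two examples show that in general neither this condition nor a constant index is necessary, and that together they are not sufficient. For rational quadratic data, recognizing strong stability is coNP-complete.

## 1. INTRODUCTION

In [12] M. Kojima asked when a stationary point of a nonlinear program persists, and remains locally unique, under all small \(C^2\) perturbations of the data. For linearly independent active gradients (LICQ), his answer is that certain matrices

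\[
\tilde M=\begin{pmatrix}H&A^T\\-A&0\end{pmatrix}\tag{1.1}
\]

have determinants of one nonzero sign. H. Th. Jongen, T. Möbert, J. Rückmann, and K. Tammer [8] converted this into the positive definiteness of a Schur complement, and so identified it with the strong regularity of S. M. Robinson [14]. Kojima also treated the Mangasarian-Fromovitz constraint qualification, which was later proved necessary [4]. Thus the theory for ordinary programs is complete.

We study the same question for the problem \(P=(f,g)\):

\[
\min\{f(x)\mid g_i(x)=0\ (i\in E),\ \ g_i(x)\ge0\ (i\in I),\ \ \min(g_i(x),g_{i^*}(x))=0\ (i\in C)\}.\tag{1.2}
\]

Here \(f:\mathbb R^n\to\mathbb R\) and \(g:\mathbb R^n\to\mathbb R^N\) are of class \(C^2\), the sets \(E,I,C\) partition \(\{1,\dots,N\}\), and \(C\) is divided into pairs \(\{i,i^*\}\). A feasible point \(x\) is *C-stationary* [15] if there is a multiplier \(y\) with

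\[
\nabla f(x)=Dg(x)^Ty,\qquad y_ig_i(x)=0\ \ (\text{all } i),\qquad y_i\ge0\ \ (i\in I),\qquad y_iy_{i^*}\ge0\ \ (i\in C).\tag{1.3}
\]

These are the critical points of the Morse theory for (1.2) [9]. We call them simply *stationary*.

A stationary point \(\bar x\) is *strongly stable* if there are a closed ball \(U\) centered at \(\bar x\) and a neighborhood \(\mathcal N\) of \(P\) in \(C^2(U)\) such that every \(Q\in\mathcal N\) has exactly one stationary point in \(U\), and this point tends to \(\bar x\) as \(Q\to P\).

Under LICQ, strong stability was characterized by Jongen, V. Shikhman, and S. Steffensen [11]; see also [13]. The closest work beyond LICQ is that of D. Hernández Escobar and Rückmann. They obtained necessary conditions [5], and a characterization under a constraint qualification of Mangasarian-Fromovitz type [6]. The relation between strong stability and constraint qualifications is studied further in [3].

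In Section 2 we state a characterization that needs no regularity assumption. It is proved in Sections 3 and 4. The necessity of conditions like our (C1) and (C3), and the use of basic multipliers, have counterparts in [5, 6]. Under the assumptions of [6], our criterion of course describes the same points as the one given there. The main contribution is the unrestricted equivalence, in which the multiplier set may be unbounded and disconnected.

The proof uses Kojima's degree method, together with generic paths of problems in the manner of [7]. The degree alone does not suffice, because the signed number of stationary points may change arbitrarily close to a strongly stable point.

In Section 5 we assume the Mangasarian-Fromovitz condition of [10] and relate the criterion to inertia, determinant signs, and the Schur complement. Section 6 contains the examples and the complexity result.

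We write \(H/T\) for the restriction of a symmetric matrix \(H\) to a subspace \(T\), and \(\eta(H/T)\) for its number of negative eigenvalues. On \(T=\{0\}\) every restriction counts as nonsingular and positive definite. We use the following consequence of the inertia theorem [8, Corollary 2.2]: the matrix (1.1) is nonsingular iff the rows of \(A\) are independent and \(H/\operatorname{Ker}A\) is nonsingular, and then

\[
\operatorname{sign}\det\tilde M=(-1)^{\eta(H/\operatorname{Ker}A)}.\tag{1.4}
\]

## 2. THE STABILITY THEOREM

Functions of class \(C^2\) on a ball have a bounded linear extension operator, so the ball in the definition of strong stability may be shrunk. Hence we may delete the constraints that are inactive at \(\bar x\), regarding the partner of a deleted constraint as an equality. From now on \(\bar x=0\) and \(g(0)=0\). Put

\[
A=Dg(0),\qquad H(y)=\nabla^2f(0)-\sum_i y_i\nabla^2g_i(0),\qquad m=|E|+\tfrac12|C|.
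\]

For an index set \(B\), let \(A_B\) consist of the rows of \(A\) indexed by \(B\), and let \(T_B=\operatorname{Ker}A_B\). We write \(B-i\) for \(B\setminus\{i\}\).

A set \(B\) is *admissible* if it contains \(E\) and meets every pair. An index \(i\in B\) is *removable* if \(B-i\) is still admissible. Let \(Y_B\) be the set of vectors \(y\) supported in \(B\) with \(y_i\ge0\) on \(I\) and \(y_iy_{i^*}\ge0\) on \(C\).

An admissible set \(B\) is *abnormal* if \(A^Tz=0\) for some nonzero \(z\in Y_B\). The *Mangasarian-Fromovitz condition* (MFC) says that no set is abnormal.

A *cell* \((B,\varepsilon)\) is an admissible set together with signs \(\varepsilon_i=\pm1\) at its removable indices, where \(\varepsilon_i=1\) on \(I\) and \(\varepsilon_i=\varepsilon_{i^*}\) on pairs. Let \(\nu(\varepsilon)\) be the number of negative pairs, and put

\[
\begin{aligned}
Y(B,\varepsilon)&=\{y\text{ supported in }B\mid \varepsilon_iy_i\ge0\text{ for all removable } i\},\\
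\Lambda(B,\varepsilon)&=\{y\in Y(B,\varepsilon)\mid A^Ty=\nabla f(0)\}.
\end{aligned}
\]

Thus \(Y_B\) is the union of the convex cones \(Y(B,\varepsilon)\). A removable index \(i\) is *redundant* in the cell if row \(i\) of \(A\) lies in the row space of \(A_{B-i}\), and \(y_i=0\) for some \(y\in\Lambda(B,\varepsilon)\).

A cell is *basic* if the rows of \(A_B\) are independent and \(\Lambda(B,\varepsilon)\ne\emptyset\). It then has a single multiplier \(y\), and its *index* is

\[
\eta(H(y)/T_B)+\nu(\varepsilon).\tag{2.1}
\]

This is the C-index of [9]. For a basic cell consider the linear map

\[
\Psi(d,w,p)=(H(y)d-A^Tw,\ Ad-p),\tag{2.2}
\]

where \(d\in\mathbb R^n\), \(w\) is supported in \(B\), and \(p\) is supported outside \(B\). It is an isomorphism onto \(\mathbb R^{n+N}\) if \(H(y)/T_B\) is nonsingular. Define the polyhedral cone

\[
K(B,\varepsilon)=\{\Psi(d,w,p)\mid p\ge0,\ \ \varepsilon_iw_i\ge0\text{ for all removable } i\text{ with }y_i=0\}.\tag{2.3}
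\]

It consists of the right-hand sides for which this cell solves the linearized stationarity conditions.

**Theorem 2.1** (Stability theorem). *The stationary point \(0\) is strongly stable if and only if the following four conditions hold.*

(C1) *\(m\le n\), and \(T_B=\{0\}\) for every abnormal set \(B\).*

(C2) *MFC holds or \(I=\emptyset\).*

(C3) *For every cell and every \(y\in\Lambda(B,\varepsilon)\), the restriction \(H(y)/T_B\) is nonsingular, and \(\varepsilon_iH(y)/T_B\) is positive definite for each redundant index \(i\) of the cell.*

(C4) *The cones \(K(B,\varepsilon)\) of distinct basic cells have disjoint interiors.*

**Remark 2.1.** The criterion is finite. Assume (C1), and take a cell with dependent rows, \(T_B\neq\{0\}\), and \(\Lambda(B,\varepsilon)\ne\emptyset\). Since \(B\) is not abnormal, \(\Lambda(B,\varepsilon)\) is a polytope. A line through it in the direction of a dependency of the rows must leave it, and the exit point exhibits a redundant index. Hence it suffices to test nonsingularity for basic cells, and definiteness at the vertices of these polytopes.

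## 3. STATIONARY POINTS OF NEARBY PROBLEMS

Throughout this section we assume (C1). In particular, no set with at most \(n\) elements is abnormal. The ball \(U\) and the open convex neighborhood \(\mathcal N\) of \(P\) are taken sufficiently small. For \(Q=(\tilde f,\tilde g)\) and \(\omega=(v,u)\), we write \(Q_\omega=(\tilde f-v^Tx,\ \tilde g-u)\).

**Lemma 3.1.** *Let \(Q\in\mathcal N\), \(x\in U\), and \(\tilde A=D\tilde g(x)\).*

(a) *There is a constant \(\kappa\), independent of \(Q\) and \(x\), such that \(|y|\le\kappa|\tilde A^Ty|\) whenever \(y\in Y_B\) and \(B\) is admissible and not abnormal.*

(b) *If \(c\in\tilde A^TY_B\) with \(B\) admissible, then \(c\in\tilde A^TY_{B'}\) for an admissible \(B'\subset B\) such that \(\tilde A_{B'}\) has independent rows.*

(c) *The pairs \((Q,x)\) with \(x\) stationary for \(Q\) form a closed subset of \(\mathcal N\times U\).*

*Proof.* Part (a) follows from the compactness of the unit sphere in \(Y_B\).

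For (b), take a minimal admissible \(B'\subset B\) with \(c=\tilde A^Ty\), \(y\in Y_{B'}\). Then \(y_i\ne0\) at every removable index. Suppose that \(\tilde A^Tz=0\) with \(z\ne0\) supported in \(B'\). If \(z\) has a nonzero removable entry, move \(y\) along \(z\) or \(-z\) until a removable entry first vanishes. This contradicts minimality. Otherwise \(z\in Y_{B_0}\) for an admissible \(B_0\) with \(m\le n\) elements, contrary to (a).

By (a) and (b), multipliers can be chosen locally bounded. This gives (c). ∎

A stationary point is *nondegenerate* if its active gradients are independent, its multiplier is nonzero at all removable active indices, and the Hessian of its Lagrangian is nonsingular on the kernel of the active gradients. Its index is defined as in (2.1). A problem is *generic* if all its stationary points in \(U\) are nondegenerate and interior to \(U\).

A feasible point \(x\) of \(Q\) with active set \(B\) is *simple* if every solution of \(D\tilde g(x)^Ty=\nabla\tilde f(x)\) supported in \(B\) has at most one zero entry in \(B\). A problem is *simple* if all its feasible points in \(U\) are simple.

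**Lemma 3.2.**

(a) *Near a nondegenerate stationary point interior to \(U\), every sufficiently close problem has exactly one stationary point. It is nondegenerate and has the same index.*

(b) *A stationary point interior to \(U\) can be made nondegenerate, without enlarging its active set, by arbitrarily small perturbations supported in any prescribed neighborhood of it.*

(c) *The generic problems are open and dense in \(\mathcal N\). Their number of stationary points is finite and locally constant.*

(d) *Let \(\varphi\) be a locally constant function on the generic problems. If each simple problem in \(\mathcal N\) has a neighborhood on whose generic members \(\varphi\) is constant, then \(\varphi\) is constant.*

*Proof.* (a) Nearby multipliers are close to the given one, so all removable indices stay active. The other active indices stay active by feasibility. Now apply the implicit function theorem.

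(b) Let \(x_0\) be the point, and choose \(B'\) and \(y\) by Lemma 3.1(b). Take \(y'\in Y_{B'}\) near \(y\) with nonzero removable entries. For small \(\theta>0\), add \((y'-y)^T\tilde g+\theta|x-x_0|^2\) to the objective, and add \(\theta\) to each constraint outside \(B'\). Multiply these perturbations by a fixed cutoff function equal to one near \(x_0\).

(c) For admissible \(B\) and \(y\) supported in \(B\), consider

\[
(x,y)\mapsto(\nabla\tilde f(x)-D\tilde g(x)^Ty,\ \tilde g_B(x)).\tag{3.1}
\]

This is a \(C^1\) map between spaces of equal dimension. Its critical values form a null set, as do the images of the sets \(\{y_i=0\}\), \(i\in B\), and \(\{x\in\partial U\}\). Hence \(Q_\omega\) is generic for almost all \(\omega\). The rest follows from (a) and Lemma 3.1(c).

(d) Join two generic problems by a segment. Add the parameter of the segment to the variables of (3.1), and set two entries of \(y\) in \(B\) equal to zero. The domain now has smaller dimension than the range, so the image is null. Thus, for almost all small \(\omega\), the segment shifted by \(\omega\) consists of simple problems. The value taken by \(\varphi\) near a point of this segment is locally constant along it, and hence is the same at both ends. ∎

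**Lemma 3.3.** *Let \(V\) be open with \(\overline V\subset U\). Suppose that along a continuous path of problems there are no stationary points on \(\partial V\), and that all multipliers of stationary points in \(V\) are uniformly bounded. If the stationary points in \(V\) are nondegenerate at both ends of the path, then the sum of \((-1)^{\mathrm{index}}\) over these points is the same at both ends.*

*Proof.* Let \(\Gamma\) be the set of pairs \((u,y)\) that satisfy the constraints in (1.2) and the last three relations in (1.3), with \(u\) in place of \(g(x)\). We parametrize \(\Gamma\) by a positively homogeneous, piecewise linear homeomorphism \(\xi\mapsto(u(\xi),y(\xi))\) on \(\mathbb R^N\).

On \(E\cup I\) use \(\xi_i=u_i-y_i\). The factor of \(\Gamma\) belonging to a pair, say \(\{1,2\}\), consists of the six quadrants spanned by cyclically consecutive members of the list of half axes

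\[
u_1>0,\quad y_2<0,\quad y_1<0,\quad u_2>0,\quad y_1>0,\quad y_2>0.
\]

Map six equal sectors of the plane, in counterclockwise order, linearly onto these quadrants. Under \(\zeta=u-y\), the half axes go to the directions \(e_1,e_2,e_1,e_2,-e_1,-e_2\). So \(\xi\mapsto\zeta\) reverses orientation on the sector where both multipliers are negative, and preserves it on the other five.

Stationary points and their multipliers correspond to the zeros of

\[
\Phi(x,\xi)=(\nabla\tilde f(x)-D\tilde g(x)^Ty(\xi),\ u(\xi)-\tilde g(x)).
\]

At a nondegenerate point, \(\xi\mapsto\zeta\) is a local homeomorphism of degree \((-1)^\nu\). In the variables \((x,\zeta)\), the Jacobian of \(\Phi\) is block triangular, with one diagonal block of type (1.1) and one identity block. By (1.4), the local degree of \(\Phi\) is \((-1)^{\mathrm{index}}\). Homotopy invariance of the degree gives the result. ∎

The next lemma replaces the degree argument where multipliers are unbounded. Let \(B\) be abnormal with \(|B|=n+1\), and let \(A^Tz=0\), \(0\ne z\in Y_B\). By (C1), \(A_B\) has rank \(n\), and \(z_i\ne0\) at every removable index. So \(A_{B-i}\) is nonsingular for removable \(i\).

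**Lemma 3.4.** *Let \(Q\) be sufficiently close to \(P\), and let \(x\), sufficiently close to \(0\), be a simple feasible point of \(Q\) with active set \(B\). Put*

\[
F=\{i\in B\text{ removable}\mid\nabla\tilde f(x)\in D\tilde g(x)^TY_{B-i}\}.
\]

(a) *\(|F|\) is odd iff \(B\cap I\ne\emptyset\).*

(b) *Let \(V\) be a sufficiently small open ball around \(x\), and let \((f',g')\) be sufficiently close to \(Q\). For \(i\in F\), the system \(g'_{B-i}=0\) has a unique solution \(x^i\in V\). The stationary points in \(V\) are exactly those \(x^i\) with \(g'_i(x^i)\ge0\). The numbers \(z_ig'_i(x^i)\), \(i\in F\), are all positive, all negative, or all zero.*

(c) *If (C4) holds, then \(z_iz_j<0\) for distinct \(i,j\in F\).*

*Proof.* The solutions of \(D\tilde g(x)^Ty=\nabla\tilde f(x)\) supported in \(B\) form a line \(\tilde y+\tau\tilde z\). We may take \(\tilde z\) close to \(z\), and \(\tilde y\) close to a fixed solution \(y^0\) of \(A^Ty^0=\nabla f(0)\) supported in \(B\). Since \(x\) is simple, the removable entries vanish at distinct parameter values \(\tau_i\).

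(a) Membership in \(Y_B\) can change only at these values, and it changes at \(\tau_i\) exactly when \(i\in F\). The line lies in \(Y_B\) for large positive \(\tau\). For large negative \(\tau\) it does so iff \(B\cap I=\emptyset\).

(b) By Lemma 3.1, nearby stationary points have bounded multipliers in sets \(Y_{B'}\) with \(B'\) a proper admissible subset of \(B\). Passing to the limit and using simplicity gives \(B'=B-i\) with \(i\in F\). For such \(i\), the inverse function theorem yields \(x^i\), and the corresponding multiplier keeps its strict signs. So only the feasibility condition \(g'_i(x^i)\ge0\) remains.

Let \(\hat A\) be the average of \(Dg'_B\) over the segment from \(x^j\) to \(x^i\), and choose \(\hat z\) near \(z_B\) with \(\hat A^T\hat z=0\). From \(g'_B(x^i)-g'_B(x^j)=\hat A(x^i-x^j)\) we get

\[
\hat z_ig'_i(x^i)=\hat z_jg'_j(x^j),
\]

which proves the last assertion of (b).

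(c) Define a small vector \(w^0\) by \(y^0_j+w^0_j=\tilde y_jz_j/\tilde z_j\) for removable \(j\), and \(w^0_j=0\) otherwise. At the removable indices, \(y^0+w^0+\tau z\) has the same signs as \(\tilde y+\tau\tilde z\). For \(i\in F\) put

\[
\tau_i^0=-y_i^0/z_i,\qquad y^i=y^0+\tau_i^0z,\qquad w^i=w^0+(\tau_i-\tau_i^0)z.
\]

Both \(y^i\) and \(w^i\) are supported in \(B-i\), and their sum strictly satisfies the sign conditions of a cell \((B-i,\varepsilon)\). Since \(y^i\) is fixed and \(w^i\) is small, this cell is basic with multiplier \(y^i\).

Let \(p\) be the indicator vector of the complement of \(B\). The point \(\Psi(0,w^i,p)=(-A^Tw^0,-p)\) does not depend on \(i\). At this point all inequalities in (2.3) are strict, except \(p_i\ge0\). Moreover, for this cell the second component \(u\) of (2.2) always satisfies \(z^Tu=-z_ip_i\). Hence, near the common point, \(K(B-i,\varepsilon)\) coincides with the half space \(z_iz^Tu\le0\). Two indices with \(z_iz_j>0\) would violate (C4). ∎

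**Lemma 3.5.** *Assume (C3). Then \(0\) is an isolated stationary point of \(P\); choose \(U\) so that it is the only one. For almost every \(\omega\), the problem \(P_{t\omega}\) is generic for all sufficiently small \(t>0\). Its stationary points correspond bijectively to the basic cells with \(\omega\in K(B,\varepsilon)\), and the correspondence preserves the index.*

*Proof.* Let \(x_k\to0\) be stationary for \(P_{t_k\omega}\), where \(t_k\ge0\) and \(t_k\to0\). By Lemma 3.1 we may pass to a subsequence with a fixed cell \((B,\varepsilon)\) and multipliers \(y_k\in Y(B,\varepsilon)\) tending to some \(y\in\Lambda(B,\varepsilon)\). Taylor expansion gives

\[
H(y)x_k-A^T(y_k-y)=t_kv+o(|x_k|),\qquad A_Bx_k=t_ku_B+o(|x_k|).\tag{3.2}
\]

Suppose that \(x_k\ne0\) and \(t_k/|x_k|\to0\). A limit \(d\) of \(x_k/|x_k|\) then lies in \(T_B\), and \(H(y)d\) is orthogonal to \(T_B\). This contradicts (C3). Therefore \(x_k=O(t_k)\). The case \(t_k=0\) proves isolation. By Lemma 3.1(c), all stationary points of \(Q\) in \(U\) now tend to \(0\) as \(Q\to P\).

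Choose \(\omega\) outside the boundaries of the cones (2.3), and such that \(u_B\) is outside the range of \(A_B\) whenever the rows of \(A_B\) are dependent. By (3.2), only basic cells can then occur.

For a basic cell with multiplier \(y\), the equations

\[
\nabla f(x)-Dg(x)^Ty'=tv,\qquad g_B(x)=tu_B,
\]

with \(y'\) supported in \(B\), have a unique solution near \((0,y)\). If \(\Psi(d,w,p)=\omega\), this solution satisfies

\[
x=td+o(t),\qquad y'=y+tw+o(t),\qquad g(x)-tu=tp+o(t).
\]

So it is feasible with \(y'\in Y(B,\varepsilon)\) exactly when \(\omega\in K(B,\varepsilon)\). In that case it is nondegenerate, with active set \(B\), signs \(\varepsilon\), and index (2.1). ∎

**Lemma 3.6.** *Assume (C3), and let \(Q\) be sufficiently close to \(P\). The index of a nondegenerate stationary point of \(Q\) with active set \(B\) equals the index of some basic cell \((B',\varepsilon')\) of \(P\) with \(B'\subset B\).*

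*Proof.* It suffices to consider \(Q_k\to P\) and nondegenerate points \(x_k\to0\) with a fixed cell \((B,\varepsilon)\). Since \(|B|\le n\), we may assume that their multipliers converge to some \(y\in\Lambda(B,\varepsilon)\). If the rows of \(A_B\) are independent, the claim follows from (C3) and continuity.

Otherwise \(T_B\ne\{0\}\), and by Remark 2.1 the cell has a redundant index \(i\). Put \(\sigma=\varepsilon_i\). Then \(\sigma H/T_B\) is positive definite throughout \(\Lambda(B,\varepsilon)\). The kernels of the active gradients at \(x_k\) have dimension \(n-|B|\), and their limits lie in \(T_B\). Hence, for large \(k\), the index of \(x_k\) is

\[
\nu(\varepsilon)\quad\text{if }\sigma=1,\qquad\quad \nu(\varepsilon)+n-|B|\quad\text{if }\sigma=-1.\tag{3.3}
\]

Delete \(i\). The resulting cell shares a multiplier with the old one, has the same kernel, and gives the same number (3.3). If its rows are still dependent, it has a redundant index, whose sign is again \(\sigma\) by (C3). Continuing, we reach a basic cell with index (3.3). ∎

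## 4. PROOF OF THE STABILITY THEOREM

### Necessity

Let \(0\) be strongly stable. All perturbations below are small enough to stay in the neighborhood where the stationary point exists and is unique.

*Condition (C1).* If \(m>n\), then \(g_B(U)\) is a null set for every admissible \(B\). So \(P_\omega\) has no feasible point in \(U\) for almost all \(\omega\), which is impossible.

Next suppose that \(A^Tz=0\), \(0\ne z\in Y_B\), and \(T_B\ne\{0\}\). Raise the constraints outside \(B\) slightly, and change \(\nabla f(0)\) to a nearby vector \(c\) outside the row space of \(A_B\). Now \(0\) is feasible but not stationary, so there is a stationary point \(x'\ne0\). Let \(\chi\) be a cutoff function equal to one near \(0\) and to zero near \(x'\). For small \(\theta>0\), add \(\theta\chi(x)(c^Tx)z/|z|^2\) to the constraint map. Then \(0\) becomes stationary with multiplier \(z/\theta\), while \(x'\) remains stationary. This is a contradiction.

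*Condition (C2).* Suppose that MFC fails and that \(h\in I\). A minimal abnormal set has rank \(n\), and its vector \(z\) is nonzero at all removable indices. If \(h\) is not in this set, express row \(h\) by the rows of the set, and add a small multiple of that dependency to \(z\). In either case we obtain \(z\in Y_{\{1,\dots,N\}}\) with \(A^Tz=0\) and \(z_h>0\).

Apply Lemma 3.1(b) to \(c=-\nabla g_h(0)\) and the set of all indices other than \(h\), and then adjoin \(h\). This gives an abnormal set \(B\ni h\) with at most \(n+1\) elements, hence with exactly \(n+1\).

Raise the constraints outside \(B\), and change \(\nabla f(0)\) slightly so that \(0\) is simple. Call the resulting problem \(Q\). By Lemma 3.4(a), \(|F|\) is odd; in particular, \(0\) is stationary for \(Q\).

Adding a small positive or negative constant to one constraint indexed by \(F\) produces either of the two nonzero signs in Lemma 3.4(b). The corresponding numbers of stationary points in \(V\) add up to \(|F|\). By uniqueness, neither exceeds one, so one of them is zero. The stationary points of those problems lie outside \(V\). By Lemma 3.1(c) they accumulate at a second stationary point of \(Q\), a contradiction.

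*Condition (C3).* The inertia of a nonsingular \(H(y)/T_B\) is constant on the convex set \(\Lambda(B,\varepsilon)\). So if (C3) fails, there are a cell, a multiplier \(y\in\Lambda(B,\varepsilon)\), and a unit vector \(d\in T_B\) for which one of the following holds:

(α) \(H(y)d=A^Tw\) for some \(w\) supported in \(B\).

(β) For some removable \(i\) we have \(y_i=0\) and \(\varepsilon_id^TH(y)d\le0\), and there is a \(z\) supported in \(B\) with \(A^Tz=0\) and \(z_i=\varepsilon_i\).

We make some preliminary perturbations. Cutting off the Taylor remainders in a small ball is a small \(C^2\) perturbation, so we may assume that the data are quadratic near \(0\). Raise the constraints outside \(B\). Adding \((y'-y)^Tg\) to \(f\) replaces \(y\) by a nearby \(y'\) without changing the Lagrangian. Thus we may assume \(\varepsilon_jy_j>0\) at all removable indices, except \(j=i\) in case (β). In that case we also subtract a small positive multiple of \(\varepsilon_i|x|^2\) from \(f\), so that \(\varepsilon_id^TH(y)d<0\).

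We now make both \(0\) and \(td\) stationary, with multipliers \(y^0\) and \(y\), respectively. Add \(tDx\) to \(g\), where the rows of \(D\) vanish outside \(B\). Add \(\frac12x^TRx\) to \(f\), with \(R\) symmetric, and change the gradient of \(f\) at \(0\) to \((A+tD)^Ty^0\). Put \(q_j=\frac12d^T\nabla^2g_j(0)d\). At \(td\), the constraint \(j\in B\) has the value \(t^2((Dd)_j+q_j)\), and the gradient of the Lagrangian with multiplier \(y\) is

\[
(A+tD)^T(y^0-y)+t(H(y)+R)d.\tag{4.1}
\]

In case (α), take the rows \(D_j=-q_jd^T\) for \(j\in B\), and put \(y^0=y-tw\). Choose \(R=O(t)\) with \(Rd=tD^Tw\). Then (4.1) vanishes, as do all constraints in \(B\) at \(td\).

In case (β), take \(R=0\) and \(y^0=y+\tau z\) with small \(\tau>0\). Put \(D_j=-q_jd^T\) for \(j\in B-i\), and determine row \(i\) from \(D^Tz=-H(y)d/\tau\). Again (4.1) vanishes. The constraints in \(B-i\) vanish at \(td\), and constraint \(i\) has the value

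\[
t^2\varepsilon_i\left(z^Tq-\frac{d^TH(y)d}{\tau}\right),
\]

which is positive for small \(\tau\). Fix such a \(\tau\).

In both cases \(y^0\in Y(B,\varepsilon)\), and the perturbation tends to zero with \(t\). This contradicts uniqueness.

*Condition (C4).* If two cones had a common interior point, Lemma 3.5 would give problems arbitrarily close to \(P\) with two stationary points.

### Sufficiency

Assume (C1)–(C4). By Lemma 3.5 we may shrink \(\mathcal N\) so that all stationary points in \(U\) are as close to \(0\) as the preceding lemmas require.

*Step 1. If an admissible set \(B\) is not abnormal, then the indices of all basic cells contained in \(B\) have the same parity.*

Delete the constraints outside \(B\). The cells of the resulting problem are those contained in \(B\), and the problem satisfies MFC, (C1), and (C3). It also satisfies (C4). Indeed, a point \((v,u_B)\) interior to two of its cones extends to a point interior to the two original cones, by taking \(u_j\) sufficiently negative for \(j\notin B\).

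By Lemma 3.5, each of its basic cells yields arbitrarily small perturbations having exactly one stationary point, with the index of that cell. Join two such perturbations by a segment. Lemmas 3.1(a) and 3.3 show that the parities agree.

*Step 2. Near a simple problem \(Q\in\mathcal N\), all generic problems have the same number of stationary points.*

Let \(Z\) be the compact set of stationary points of \(Q\), and let \(B(x)\) be the active set at \(x\in Z\). Lemma 3.1(b) and simplicity give \(|B(x)|\le n+1\).

Let \(Z_*\) consist of the points for which \(B(x)\) is an abnormal set of \(P\). At such a point \(|B(x)|=n+1\), and Lemma 3.4 applies. The set \(F\) is nonempty by part (b) of that lemma, and \(|F|\) is even by part (a) and (C2). By part (c), \(F=\{i,j\}\) with \(z_iz_j<0\). Part (b) now shows that either exactly one of \(x^i,x^j\) is stationary, or both are stationary and they coincide. Thus every problem near \(Q\) has exactly one stationary point near \(x\). In particular, \(x\) is isolated in \(Z\).

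For \(x\in Z\setminus Z_*\), the set \(B(x)\) contains a basic cell, by Lemmas 3.2(b) and 3.6. According to the parity from Step 1, divide these points into sets \(Z_0\) and \(Z_1\). Since \(B(x')\subset B(x)\) for \(x'\) near \(x\), both sets are open in \(Z\). Hence \(Z_0\) and \(Z_1\) are compact, and \(Z_*\) is finite.

For \(r=0,1\), cover \(Z_r\) by finitely many small open balls centered at points \(x\in Z_r\), on whose closures the constraints outside \(B(x)\) are positive. Let \(V_r\) be their union. Choose \(V_0\), \(V_1\), and small balls around the points of \(Z_*\) with pairwise disjoint closures.

By Lemma 3.1, problems near \(Q\) have no stationary points outside these open sets, and their multipliers in \(V_r\) are uniformly bounded. By Lemma 3.6, each nondegenerate stationary point in \(V_r\) has an index of parity \(r\). So Lemma 3.3 shows that the number of stationary points in \(V_r\) is the same for all generic problems near \(Q\).

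*Step 3. Conclusion.*

By Lemma 3.2(d), all generic problems in \(\mathcal N\) have the same number of stationary points. A basic cell exists by Lemma 3.1(b). Applying Lemma 3.5 with \(\omega\) inside its cone, and using (C4), we find that this number is one.

Every \(Q\in\mathcal N\) is a limit of generic problems, so it has a stationary point by Lemma 3.1(c). If it had two, Lemma 3.2(b) would make both nondegenerate, and they would persist in a nearby generic problem. Hence the stationary point is unique. It tends to \(0\) as \(Q\to P\), as shown in the proof of Lemma 3.5. ∎

## 5. CONSTANT INDEX AND THE SCHUR COMPLEMENT

For a basic cell with multiplier \(y\), let \(\tilde M(B)\) be the matrix (1.1) formed from \(H(y)\) and \(A_B\). We say that the cones (2.3) have a *simply covered point* if some point is interior to one of them and belongs to no other.

**Theorem 5.1.** *Assume MFC and (C3). Then the following statements are equivalent:*

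(i) *\(0\) is strongly stable.*

(ii) *All basic cells have the same index, and there is a simply covered point.*

(iii) *The number \((-1)^{\nu(\varepsilon)}\operatorname{sign}\det\tilde M(B)\) is the same for all basic cells, and there is a simply covered point.*

*Proof.* MFC implies (C1) and (C2). By (1.4), (ii) implies (iii).

Assume (iii). By Lemmas 3.3 and 3.5, almost all \(\omega\) lie in the same number of cones. Near a simply covered point this number is one. So (C4) holds, and (i) follows from Theorem 2.1.

Assume (i). A simply covered point exists by (C4). Let \(Q\in\mathcal N\) be simple, with stationary point \(x\) and active set \(B\). Then \(x\) is strongly stable for \(Q\) and satisfies MFC, so our results apply to \((Q,x)\). We show that all basic cells of \((Q,x)\) have the same index. Their parities agree by Step 1 of Section 4.

Suppose first that the active gradients are independent. By simplicity there is one basic cell on \(B\), and at most one other, on a set \(B-i\). Passing to the second cell raises \(\eta\) by zero or one and lowers \(\nu\) by zero or one. The indices differ by at most one, so they are equal.

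Suppose now that the active gradients are dependent. By Lemma 3.1(b) and simplicity, their dependencies are spanned by one vector \(z\). Each basic cell omits one index \(i\), and its cone is the half space \(z_iz^Tu\le0\). So there are at most two basic cells.

A nonempty set \(\Lambda(B,\varepsilon)\) is a bounded segment. Its ends give two distinct redundant indices \(i,j\), and hence both basic cells. If \(T_B=\{0\}\), their indices belong to \(\{\nu(\varepsilon)-1,\nu(\varepsilon)\}\) and are equal by parity. If \(T_B\ne\{0\}\), then (C3) gives \(\varepsilon_i=\varepsilon_j\), and the two restricted Hessians are definite of the same sign. Again the indices are equal.

By Lemma 3.6, the stationary point of every generic problem near \(Q\) has this common index. By Lemma 3.2(d), the index is constant on all generic problems in \(\mathcal N\). Lemma 3.5 now gives (ii). ∎

**Remark 5.1.** Under LICQ we recover the characterization of [11] in the form of a Schur complement. The multiplier \(y\) is unique. A pair with two zero multipliers gives basic cells of different parity, and so excludes strong stability.

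Otherwise \(B_0=E\cup\{i\mid y_i\ne0\}\) is admissible. Divide the remaining indices into the set \(D_-\) of those \(i\in C\) with \(y_{i^*}<0\), and the set \(D_+\) of all others. By (C3), \(\tilde M(B_0)\) must be nonsingular. Let \(S\) be its Schur complement in \(\tilde M(\{1,\dots,N\})\), which is symmetric, and let \(S[J]\) denote its principal submatrices. Condition (C3) and the sign condition in (iii) then read

\[
(-1)^{|J\cap D_-|}\det S[J]>0\qquad\text{for all }J\subset D_+\cup D_-.
\]

This holds iff \(S[D_+]\) is positive definite and \(S[D_-]\) is negative definite.

In that case (C4) is automatic. Eliminating \(d\) and \(w_{B_0}\) from (2.2) gives a linear complementarity problem whose matrix is \(S\) with the columns in \(D_-\) negated. Its symmetric part is positive definite, so its solution is unique. For \(C=\emptyset\) we obtain the criterion of [8, Theorem 3.1].

## 6. TWO EXAMPLES AND THE COST OF THE TEST

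For ordinary programs, strong stability implies the Mangasarian-Fromovitz constraint qualification and preserves the index [4, 12]. Both conclusions fail for (1.2), even with linear data.

**Example 6.1.** Let \(n=5\) and \(E=I=\emptyset\), with pairs \(\{1,2\},\{3,4\},\{5,6\}\), and let

\[
\begin{aligned}
f(x)&=-2x_1-x_2-4x_3+3x_4+5x_5,\\
g(x)&=(x_4+x_5-x_1-x_2-x_3,\ x_1,\ x_2,\ x_3,\ x_4,\ x_5).
\end{aligned}
\]

The dependencies of the gradients are spanned by \(z=(1,1,1,1,-1,-1)\). So MFC fails, and the only abnormal set is the full one. The solutions of \(A^Ty=\nabla f(0)\) are

\[
y(\tau)=(\tau,\ \tau-2,\ \tau-1,\ \tau-4,\ 3-\tau,\ 5-\tau).
\]

They satisfy the sign conditions exactly for \(\tau\le0\) and \(\tau\ge5\). Every cell carrying a multiplier has \(T_B=\{0\}\), and (C1)–(C3) hold.

There are two basic cells. The first, at \(\tau=0\), omits constraint 1, has index one, and has the cone \(z^Tu\le0\). The second, at \(\tau=5\), omits constraint 6, has index zero, and has the cone \(z^Tu\ge0\).

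By Theorem 2.1, the origin is strongly stable. Nevertheless, by Lemma 3.5, arbitrarily small perturbations turn it into a nondegenerate saddle point, and others turn it into a nondegenerate local minimizer.

The next example shows that the simply covered point in Theorem 5.1 cannot be omitted once LICQ fails.

**Example 6.2.** Use the variables \(x_1,x_2,s_1,\dots,s_4\), and put

\[
(\ell_1,\ell_2,\ell_3,\ell_4)=(x_1,\ x_2,\ x_1+x_2,\ x_1-x_2),\qquad c=(4,4,-3,-3).
\]

Minimize \(c^Ts\) subject to \(\min(s_j-\ell_j,\ s_j+\ell_j)=0\) for \(j=1,\dots,4\). MFC holds, because the two entries of any dependency in each pair add up to zero. The multipliers of pair \(j\) are \(c_j(1\pm\theta_j)/2\), where

\[
|\theta_j|\le1,\qquad 4\theta_1=3(\theta_3+\theta_4),\qquad 4\theta_2=3(\theta_3-\theta_4).
\]

Neither \(|\theta_1|=|\theta_2|=1\) nor \(|\theta_3|=|\theta_4|=1\) is possible. So every cell carrying a multiplier contains a complete positive pair and a complete negative pair. Consequently \(T_B=\{0\}\), condition (C3) holds, and every basic cell has index one.

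Now replace \(\ell_3\) by \(\ell_3-b\), with \(b>0\). The feasible points over \(x=(0,b)\) and \(x=(b,0)\) are both stationary, with \(\theta=(-\frac12,1,\frac13,-1)\) and \(\theta=(1,-\frac12,\frac13,1)\), respectively. Hence the origin is not strongly stable.

Under LICQ, Remark 5.1 decides strong stability in polynomial time. Unless P = NP, there is no such test in general.

**Corollary 6.3.** *For problems (1.2) whose data are rational polynomials of degree at most two, deciding whether a given rational stationary point is strongly stable is coNP-complete.*

*Proof.* A violation of (C1), (C2), or (C4) is certified by the inequality \(m>n\), or by index sets, signs, and solutions of rational linear systems. If (C1) holds, Remark 2.1 shows that a violation of (C3) is certified by a singular basic cell, or by a redundant index and a vertex at which definiteness fails. These certificates have polynomial size and can be checked in polynomial time.

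For hardness, take \(f=0\) and the constraints \(\min(x_i,(Mx)_i)=0\), \(i=1,\dots,n\). We use two classical facts [1]. First, \(M\) has positive principal minors iff the system \(\min(x,Mx+q)=0\) has exactly one solution for every \(q\). Second, for such \(M\), the inequalities \(\xi_i(M^T\xi)_i\le0\) for all \(i\) imply \(\xi=0\).

Since \(f=0\), every feasible point is stationary. So strong stability implies, by scaling, that \(M\) has positive principal minors. Conversely, if it has, the second fact gives MFC. Then \(T_B=\{0\}\) for all admissible \(B\), and (C1)–(C3) hold. The first fact gives (C4).

Thus the origin is strongly stable iff \(M\) has positive principal minors. Recognizing such matrices is coNP-complete [2]. ∎

## REFERENCES

1. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
2. G. E. Coxson, The P-matrix problem is co-NP-complete, *Math. Programming* 64:173–178 (1994).
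3. H. Günzel, D. Hernández Escobar, and J.-J. Rückmann, Strongly stable stationary points for a class of generalized equations, *SIAM J. Optim.* 33 (2023).
4. H. Günzel and H. Th. Jongen, Strong stability implies Mangasarian-Fromovitz constraint qualification, *Optimization* 55 (2006).
5. D. Hernández Escobar and J.-J. Rückmann, MPCC: on necessary conditions for the strong stability of C-stationary points, *Optimization* 68 (2019).
6. D. Hernández Escobar and J.-J. Rückmann, Strongly stable C-stationary points for mathematical programs with complementarity constraints, *Math. Programming* 189:339–377 (2021).
7. H. Th. Jongen, P. Jonker, and F. Twilt, Critical sets in parametric optimization, *Math. Programming* 34:333–353 (1986).
8. H. Th. Jongen, T. Möbert, J. Rückmann, and K. Tammer, On inertia and Schur complement in optimization, *Linear Algebra Appl.* 95:97–109 (1987).
9. H. Th. Jongen, J.-J. Rückmann, and V. Shikhman, MPCC: critical point theory, *SIAM J. Optim.* 20:473–484 (2009).
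10. H. Th. Jongen, J.-J. Rückmann, and V. Shikhman, On stability of the feasible set of a mathematical problem with complementarity problems, *SIAM J. Optim.* 20:1171–1184 (2009).
11. H. Th. Jongen, V. Shikhman, and S. Steffensen, Characterization of strong stability for C-stationary points in MPCC, *Math. Programming* 132:295–308 (2012).
12. M. Kojima, Strongly stable stationary solutions in nonlinear programs, in *Analysis and Computation of Fixed Points* (S. M. Robinson, Ed.), Academic Press, New York, 1980, pp. 93–138.
13. D. Ralph and O. Stein, The C-index: a new stability concept for quadratic programs with complementarity constraints, *Math. Oper. Res.* 36:504–526 (2011).
14. S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5:43–62 (1980).
15. H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Math. Oper. Res.* 25:1–22 (2000).
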